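# How Local Can a Node-Stable Graph Projection Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally node-stable projection caps the degrees of an $n$-node graph at $\widehat D$, leaves graphs of maximum degree $D$ intact, and hides any one node from the distribution of the other retained edges. Aden-Ali, Sealfon, Smith, Steinke and Ullman introduced this primitive and computed it by scanning the whole graph. Without stability, two degree lookups decide an edge. We determine how much more of the graph stability forces an algorithm to read.

Let $\varepsilon\le 1$ be constant, let $\delta=n^{-c}$ for a constant $c\ge1$, and let $D,\widehat D$ be polylogarithmic. Then the necessary and sufficient radius for deciding an edge is $\log_2(\log n/\log\log n)\pm O(1)$. With adjacency-list access, the optimal expected number of probes for a worst-case edge is $n^{1/3\pm o(1)}$. It is $n^{1/2\pm o(1)}$ if edges between nodes of degree at most $D$ must always be kept. In contrast, a uniformly random edge of any graph can be decided with $2^{O((\log\log n)^2)}$ expected probes. The lower bounds do not assume the maximality guarantee of the original construction, and the matching algorithms do not provide it.

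## 1 Introduction

Node differential privacy protects a person together with all of that person's interactions. It is much easier to achieve when degrees are bounded, so a natural first step is to discard edges until they are. That step must itself be stable: one person's arrival should barely affect which of the other people's edges survive.

Aden-Ali, Sealfon, Smith, Steinke and Ullman [ASSSU26], henceforth "ASSSU," formalize this as *distributional node stability*. They achieve it with a randomized greedy scan that takes nearly linear time. The scan is sequential and reads every edge. In particular, their sublinear-time oracle for gradient sums [ASSSU26, Theorem 5.3] starts with a pass over the entire input.

The underlying task does not seem to call for such a pass. One can bound degrees by keeping an edge exactly when both endpoints have degree at most $D$. Can a stable projection be equally local?

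**This paper.** We show that it cannot, and we measure the cost in the two standard models of local computation.

- If decisions depend on neighborhoods of radius $t$, the optimal output degree on inputs of maximum degree $\Delta$ scales as $\Delta^{2^{-t}}$, for large $n$ and small $\delta$ (Sections 3 and 5.2).
- If decisions are made by probing adjacency lists and the output degree is polylogarithmic, some edges need polynomially many probes. We find the exact exponents (Sections 4, 5.3 and 5.4).
- In the same setting, a random edge needs only $n^{o(1)}$ probes. Mini-batches can therefore be drawn from a stable projection without an initial pass (Section 5.3).

### 1.1 Background: stable projections and local algorithms

Let $\mathcal G^n_\Delta$ be the set of simple graphs on $[n]$ with maximum degree at most $\Delta$. Taking $\Delta=n$ gives all graphs, and this is the default.

For integers $0<D<\widehat D$, a randomized map $\mathcal P$ is a *$(D,\widehat D)$-projection* if two conditions hold with probability 1. The output $\mathcal P(G)$ is a spanning subgraph of $G$ of maximum degree at most $\widehat D$, and $\mathcal P(G)=G$ for $G\in\mathcal G^n_D$. The map is *$(\varepsilon,\delta)$-stable* if
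$$\mathcal P(G)_{-v^*}\approx_{\varepsilon,\delta}\mathcal P(G')_{-v^*}$$
whenever $G$ is obtained from $G'$ by deleting all edges at a node $v^*$. Here the subscript denotes removal of $v^*$. This is the fixed-vertex form of [ASSSU26, Definitions 3.1 and 3.2]. Stability under node insertion implies it with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$, so our lower bounds cover that form too.

We call $\mathcal P$ *conservative* if it always keeps every edge whose endpoints both have input degree at most $D$. The ASSSU projection is conservative. A projection that abstains by returning no edges, in the manner of Jain, Smith and Wagaman [JSW24], is not.

**Radius.** The *$t$-view* of an edge $e$ is the set of labeled edges that have an endpoint at distance less than $t$ from an endpoint of $e$. A projection is *$t$-local* if its decision on $e$ is a function of $e$, its $t$-view, and a secret random string shared by all edges. Up to an additive constant, $t$ is the number of rounds in the LOCAL model [Lin92] with shared randomness.

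**Probes.** A *local computation algorithm* [RTVX11] receives an edge and the shared random string, and decides whether the edge is kept. It may probe the degree of any node, any entry of any adjacency list, or the adjacency of any pair. It keeps no state between queries. Lists are in arbitrary order, and deleting edges preserves the order of the remaining entries. The *worst-edge cost* is the expected number of probes, maximized over inputs and edges. The *average cost* is the expected number for a uniformly random edge, maximized over inputs.

### 1.2 Our results

In the *standard regime*, $\varepsilon\in(0,1]$ is constant, $\delta=n^{-c}$ for a constant $c\ge1$, and $D\le\operatorname{polylog}(n)$.

| Projection | Radius | Worst-edge cost | Average cost |
|---|---|---|---|
| Not stable | $1$ | $\le 2$ | $\le 2$ |
| Stable | $\log_2\frac{\log n}{\log\log n}\pm O(1)$ | $n^{1/3\pm o(1)}$ | $\le 2^{O((\log\log n)^2)}$ |
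| Stable and conservative | $\log_2\frac{\log n}{\log\log n}\pm O(1)$ | $n^{1/2\pm o(1)}$ | $\le 2^{O((\log\log n)^2)}$ |

*Table 1. The cost of achieving $\widehat D=\operatorname{polylog}(n)$ in the standard regime. Each entry is optimized separately.*

**Theorem 1.1** (Summary of Theorems 3.1 and 5.2).

1. *Fix $D$ and $\varepsilon\in(0,1]$, and let $n\ge\Delta^3$ and $\delta=\Delta^{-3}$. For every $t\ge1$, the least $\widehat D$ attained by a $t$-local stable projection on $\mathcal G^n_\Delta$ is $\Delta^{2^{-t}}$, up to a factor $\operatorname{polylog}(\Delta)$.*
2. *In the standard regime, radius $\log_2(\log n/\log\log n)\pm O(1)$ is necessary and sufficient for $\widehat D=\operatorname{polylog}(n)$.*

*The lower bounds hold on forests, and the upper bounds are attained by conservative projections.*

**Theorem 1.2** (Summary of Theorems 4.1 and 5.3). *Consider stable projections with $\widehat D=\operatorname{polylog}(n)$ in the standard regime.*

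1. *The optimal worst-edge cost is $n^{1/3\pm o(1)}$.*
2. *Among conservative projections it is $n^{1/2\pm o(1)}$. One such projection attains this bound and also has average cost $2^{O((\log\log n)^2)}$.*

**Comparison to [ASSSU26]: stability versus maximality.** The ASSSU projection has a further property: every discarded edge has an endpoint that retains at least $D$ edges. Our algorithms lack it, and may keep far fewer edges when many nodes have high degree.

That property is expensive for reasons unrelated to privacy. It makes the non-isolated nodes of the output a $(\widehat D+1)$-approximate vertex cover. For polylogarithmic $\widehat D$ this takes $\Omega(\sqrt{\log n/\log\log n})$ rounds [KMW16]. However, neither the composition lemma of ASSSU nor the accuracy theorems in their Section 5 use maximality. Our results concern the two properties that those applications do use.

Two gaps remain. Our radius bounds are not tight in $\varepsilon$, and we do not know whether the average cost can be polylogarithmic.

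**Other related work.** Stability is a form of joint differential privacy [KPRU14]. Lower bounds for jointly private allocation [HHRRW14, HZ18] concern the supply of resources and place no limit on access to the input. Fleming and Yoshida [FY24] derive locality lower bounds for problems that have no low-sensitivity solution. Our problem has stable solutions and it has local solutions; the difficulty lies in having both. In local node differential privacy [RSWZ26], nodes publish randomized reports. Our nodes may exchange raw data, and only the output must be stable. We know of no earlier radius or probe lower bound that follows from node stability.

### 1.3 Technical overview

**Pushing influence outward.** Suppose that joining a graph $A$ to a node $b$ shifts the mean of some statistic on $A$ by $\eta$. Now join $M$ copies of $A$ to $b$. If every copy still shifted by $\eta$, their sum would reveal $b$ once $M\gg(\varepsilon/\eta)^2$. So the shift must fade as copies are added, and hence some new copy influences the earlier ones.

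This new influence travels one step farther than the old one. After normalization it has strength about $\eta^2/\varepsilon$. We start from a star, where $\eta\approx1/(\widehat D-D)$, and repeat until the influence reaches farther than the algorithm can see. Shared randomness could correlate the copies, so we pair each with a detached control copy.

**Hiding leaves among decoys.** A fingerprinting argument [Tar03, BUV14, DSSUV15] shows that $M$ nodes cannot all react to whether they are adjacent to $k\ll\sqrt M$ common high-degree nodes. These nodes then serve as decoys in an adjacency list. A node must react to having $2\widehat D$ pendant leaves, but finding them among the decoys takes about $k/\widehat D$ probes. The algorithm's alternative is to discover the construction by sampling about $n/M$ nodes and abstain. Balancing the two costs gives $n^{1/3}$.

**Repeated pruning.** If live degrees are at most $K$, one node affects at most $K$ others. Degree thresholds with noise about $\sqrt K$ then suffice for stability, and they reduce the live degrees to about $\sqrt K$. We iterate this step and estimate the intermediate degrees by sampling.

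Truncation at a random cutoff appears in [KNRS13], and noisy per-node cutoffs appear in [ASSSU26]. Doubly exponential degree reduction is familiar from parallel algorithms [GGKMR18]. Our stability proof follows the billboard pattern of [HHRRW14]. Exploration in random order with early stopping comes from [NO08, YYI09].

### 1.4 AI disclosure

The results, proofs and text of this paper were produced by an AI system.

## 2 Preliminaries

Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. We write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in Y]\le e^\varepsilon\Pr[X'\in Y]+\delta$ for every event $Y$, and likewise with $X$ and $X'$ exchanged.

We use two composition theorems [DRV10, DR14]. Under adaptive composition the parameters add. Also, for any $\beta>0$, the composition of $k$ steps that are each $(\varepsilon_0,\beta)$-indistinguishable has parameters
$$\Big(\varepsilon_0\sqrt{2k\ln(1/\beta)}+k\varepsilon_0(e^{\varepsilon_0}-1),\ (k+1)\beta\Big).\tag{1}$$

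We also use the Chernoff bounds for a binomial variable $X$. If $\mathbb EX\ge\mu$ then $\Pr[X\le\mu/2]\le e^{-\mu/8}$. If $\mathbb EX\le\mu$ then $\Pr[X\ge2\mu]\le e^{-\mu/3}$.

**Lemma 2.1.** *If $X\approx_{\varepsilon,\delta}X'$ and both take values in $[-C,C]$, then*
$$|\mathbb EX'-\mathbb EX|\le2\varepsilon\,\mathbb E|X|+2\delta C\qquad\text{and}\qquad\mathbb EX'^2\le e\,\mathbb EX^2+\delta C^2.$$

*Proof.* Let $\psi$ take values in $[0,C']$. Integrating tail probabilities gives
$$e^{-\varepsilon}\mathbb E\psi(X)-\delta C'\le\mathbb E\psi(X')\le e^\varepsilon\mathbb E\psi(X)+\delta C'.$$
Apply this to the positive part, the negative part and the square, and use $e^\varepsilon-1\le2\varepsilon$. ∎

**Random presentations.** Let $G$ be any graph with at most $n$ nodes. To run $\mathcal P$ on $G$, label its nodes by a uniformly random injection into $[n]$ and leave the unused labels isolated. Order the adjacency lists independently and uniformly.

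A *statistic* is a real function of the decisions on a specified set of edges, which it *reads*. We write $\mathbb E_G$ for expectation over the presentation and the coins of $\mathcal P$. The following facts are immediate from the definitions.

- *Symmetry.* Graph isomorphisms preserve the joint law of the decisions.
- *Stability.* If $\mathcal P$ is stable and $f$ reads no edge at $v$, then the laws of $f$ on $G$ and on $G-v$ are $(\varepsilon,\delta)$-indistinguishable. This holds for each presentation, and hence for the mixture.
- *Locality.* If $\mathcal P$ is $t$-local and every edge read by $f$ has the same $t$-view in two graphs, then $f$ has the same law on both. In particular, components that $f$ does not read are irrelevant.

## 3 A Lower Bound on the Radius

**Theorem 3.1.** *Let $t\ge1$, and let $\mathcal P$ be a $t$-local $(D,\widehat D)$-projection that is $(\varepsilon,\delta)$-stable on the forests in $\mathcal G^n_\Delta$. Then*
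$$\big(1600\,\varepsilon(\widehat D-D)+16\big)^{2^t}>Q,\qquad\text{where}\quad Q=\min\Big\{\Delta-2\widehat D,\ \sqrt{n/(2\widehat D)},\ \sqrt{\varepsilon/\delta}\Big\}.$$

A *rooted forest* here has one distinguished node. For rooted forests $A$ and $B$, let $A*B$ be their disjoint union together with an edge joining the roots.

**Definition 3.2.** For integers $j\ge0$ and $r\ge1$, a *$(j,r)$-witness* consists of rooted forests $A,B$ and a statistic $f$ such that:

1. Each of $A,B$ has at most $2\widehat Dr^2$ nodes, and $A*B$ has maximum degree at most $2\widehat D+r$.
2. The statistic $f$ reads only edges of $A$ whose endpoints are at distance at least $j$, possibly infinite, from the root of $A$.
3. $|f|\le r$ and $\mathbb E_Af^2\le1$.
4. $|\mathbb E_{A*B}f-\mathbb E_Af|\ge12\varepsilon/r$.

### 3.1 The first witness

**Claim 3.3.** *Let $s=\widehat D-D$ and $r_0=\lceil100\varepsilon s\rceil$. If $Q\ge2$, there is a $(0,r_0)$-witness.*

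*Proof.* Consider stars with $k$ leaves, for $D\le k\le D+2s+1$. They have at most $2\widehat D$ leaves, so they are admissible inputs. Let $f$ indicate that at least one of the first $D$ edges is discarded.

For $k=D$ we have $f=0$. For $k=D+2s+1$, at least $s+1$ edges are discarded. By symmetry the discarded set is uniform given its size, so
$$\mathbb Ef\ge1-\Big(1-\frac{s+1}{D+2s+1}\Big)^D\ge1-e^{-1/2}>0.39.$$
Here we used $2D(s+1)\ge D+2s+1$.

Hence for some $k\le D+2s$, adding one leaf changes $\mathbb Ef$ by at least $0.39/(2s+1)\ge0.13/s\ge12\varepsilon/r_0$. Let $A$ be that star, rooted at its center, and let $B$ be a single node. ∎

### 3.2 Moving a witness one step outward

**Lemma 3.4.** *If there is a $(j,r)$-witness and $r':=16r^2\le Q$, then there is a $(j+1,r')$-witness.*

*Proof.* Let $(A,B,f)$ be the witness, let $b$ be the root of $B$, and put $M=r^2$. For $1\le i\le M$, let $G_i$ be the forest consisting of:

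- the forest $B$;
- $i$ *attached* copies of $A$, each with its root joined to $b$;
- $i$ *detached* copies of $A$.

This forest has at most $(2M+1)\cdot2\widehat Dr^2\le2\widehat Dr'^2\le n$ nodes. Its maximum degree is at most $2\widehat D+r+M\le2\widehat D+r'\le\Delta$. So it is an admissible input. The hypothesis $r'\le Q$ also gives $\delta\le\varepsilon/(256r^4)$.

Let $f_k$ and $f_k^\circ$ denote $f$ evaluated on the $k$th attached and detached copies. Define
$$S_i=\sum_{k=1}^i(f_k-f_k^\circ),\qquad\mu_i=\mathbb E_{G_i}f_1-\mathbb E_Af.$$
By symmetry and locality, $\mathbb E_{G_i}S_i=i\mu_i$ and $|\mu_1|\ge12\varepsilon/r$. Also $|S_i|\le2ir$.

*Without $b$.* Exchanging the two copies of index $k$ is an automorphism of $G_i-b$. It negates the $k$th summand of $S_i$ and fixes the others. On $G_i-b$ the summands therefore have mean zero and are pairwise orthogonal. Each has second moment at most 4, by locality and condition 3. Thus
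$$\mathbb E_{G_i-b}S_i=0,\qquad\mathbb E_{G_i-b}S_i^2\le4i.$$

*With $b$.* The statistic $S_i$ reads no edge at $b$. Stability and Lemma 2.1 give
$$i|\mu_i|\le4\varepsilon\sqrt i+4\delta ir,\qquad\mathbb E_{G_i}S_i^2\le4ei+4\delta i^2r^2\le16i.\tag{2}$$
In particular $|\mu_M|\le4\varepsilon/r+4\delta r\le6\varepsilon/r$. So $M>1$ and $\sum_{i<M}|\mu_{i+1}-\mu_i|\ge6\varepsilon/r$. Since $\sum_{i<M}i^{-1/2}\le2r$, some $i<M$ satisfies
$$\sqrt i\,|\mu_{i+1}-\mu_i|\ge3\varepsilon/r^2.\tag{3}$$

*The new witness.* For this $i$, let $A'=G_i$ with root $b$, let $B'$ be a fresh copy of $A$, and let $f'=S_i/(4\sqrt i)$. Then $A'*B'$ is $G_{i+1}$ with one detached copy removed, so condition 1 follows from the size and degree bounds above.

Every path from an attached copy to $b$ passes through that copy's root. This gives condition 2 with $j+1$. Condition 3 follows from (2) and from $|f'|\le r\sqrt i/2\le r'$.

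Finally, $\mathbb E_{A'*B'}S_i=i\mu_{i+1}$ by symmetry and locality. By (3),
$$|\mathbb E_{A'*B'}f'-\mathbb E_{A'}f'|=\frac{\sqrt i}4|\mu_{i+1}-\mu_i|\ge\frac{3\varepsilon}{4r^2}=\frac{12\varepsilon}{r'}.\qquad∎$$

### 3.3 Proof of Theorem 3.1

Put $r_{j+1}=16r_j^2$, so that $16r_t=(16r_0)^{2^t}$. Suppose $r_t\le Q$. Claim 3.3 and Lemma 3.4 then produce a $(t,r_t)$-witness $(A,B,f)$.

By condition 2, every edge read by $f$ has the same $t$-view in $A$ and in $A*B$. Locality gives $\mathbb E_{A*B}f=\mathbb E_Af$, contradicting condition 4. Hence $Q<r_t\le(1600\varepsilon s+16)^{2^t}$. ∎

The lower bounds of Theorem 1.1 follow. In item 1, for large $\Delta$, either $\widehat D>\Delta/4$ or $Q\ge\Delta/2$. Both cases give $\widehat D=\Omega(\Delta^{2^{-t}})$. In item 2 we have $Q\ge n^{1/3}$ for large $n$, so $2^t=\Omega(\log n/\log\log n)$.

## 4 A Lower Bound on the Number of Probes

**Theorem 4.1.** *There is a constant $c_0>0$ with the following property. Let $\delta\le n^{-1/2}$ and $\widehat D\le c_0\sqrt n$. Every $(1,\delta)$-stable $(D,\widehat D)$-projection on $n$-node graphs has worst-edge cost*
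$$q\ge c_0\,(n/\widehat D^2)^{1/3}.$$
*If the projection is conservative, then $q\ge c_0\,(n/\widehat D^2)^{1/2}$.*

**The hard distribution.** Fix an integer $k$ with $2\widehat D\le k\le\sqrt n/200$, and put $M=(64k)^2$. The graph has *hubs* $u_1,\dots,u_M$, each with one pendant leaf, and *decoys* $w_1,\dots,w_k$. It has at most $3M\le n/2$ nodes.

Each hub $u_h$ independently draws a bias $\theta_h\in(0,1)$ with density $1/(\pi\sqrt{\theta(1-\theta)})$. Given the biases, draw independent bits $x_{hj}\sim\mathrm{Bernoulli}(\theta_h)$. Join $u_h$ to $w_j$ when $x_{hj}=1$.

Run the projection on a random presentation, and let $Y_h$ indicate that the pendant edge of $u_h$ is discarded. Define
$$g(\theta)=\sum_{x\in\{0,1\}^k}\theta^{|x|}(1-\theta)^{k-|x|}\;\mathbb E\big[Y_1\mid(x_{11},\dots,x_{1k})=x\big].$$
Thus $g(0)$ is the discard probability for a hub adjacent to no decoy, and $g(1)$ is that for a hub adjacent to all of them.

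### 4.1 Stability makes the decoys invisible

The next claim is the fingerprinting calculation of [Tar03, DSSUV15], applied to the pendant edges.

**Claim 4.2.** $g(1)-g(0)\le1/4$.

*Proof.* Let $\varphi_{hj}=(x_{hj}-\theta_h)/\sqrt{\theta_h(1-\theta_h)}$ and $S_j=\sum_hY_h\varphi_{hj}$. Differentiating $g$ shows that
$$\mathbb E\Big[Y_1\sum_j\varphi_{1j}\ \Big|\ \theta_1=\theta\Big]=\sqrt{\theta(1-\theta)}\,g'(\theta).$$
Integrating over $\theta$ and summing over the exchangeable hubs gives
$$\sum_j\mathbb ES_j=\frac M\pi\big(g(1)-g(0)\big).\tag{4}$$

Define $S_j^\circ$ like $S_j$, with the same $\varphi_{hj}$ but with the decisions made on $G-w_j$. Given the biases, the variables $\varphi_{1j},\dots,\varphi_{Mj}$ are independent of each other and of those decisions. They have mean 0 and variance 1. Hence $\mathbb ES_j^\circ=0$ and $\mathbb E|S_j^\circ|\le\sqrt M$.

Now condition on all biases and bits. Then $S_j$ is a statistic that reads no edge at $w_j$ and is bounded by $C=\sum_h|\varphi_{hj}|$. Apply Lemma 2.1 and average, using $\mathbb EC\le M$. This gives $\mathbb ES_j\le2\sqrt M+2\delta M$. By (4),
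$$g(1)-g(0)\le2\pi\Big(\frac k{\sqrt M}+k\delta\Big)\le2\pi\Big(\frac1{64}+\frac1{200}\Big)<\frac14.\qquad∎$$

### 4.2 Few probes make the decoys visible

**Claim 4.3.** *We have $g(0)\le4qM/n$. If the projection is conservative, then $g(0)=0$.*

*Proof.* When $u_1$ is adjacent to no decoy, its pendant edge $e$ is a whole component. A conservative projection keeps it.

In general, fix the labels of $e$ and run the algorithm on the graph whose only edge is $e$. This run keeps $e$ and makes at most $q$ probes in expectation. With the same coins, the run on the actual input is identical unless some probe's first argument labels another node of the construction. Those labels are uniform and independent of the first run. So each probe hits one with probability at most $3M/(n-2)\le4M/n$. ∎

**Claim 4.4.** $g(1)\ge1/2-2\widehat Dq/k$.

*Proof.* Let $I$ be the presented input, conditioned on $u_1$ being adjacent to every decoy. Let $e$ be the pendant edge of $u_1$. Choose $2\widehat D-1$ decoys and equally many unused labels uniformly at random, and pair them at random.

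Form $I'$ by replacing each chosen decoy in the list of $u_1$ with its paired label, which becomes a new leaf. Remove $u_1$ from the lists of the chosen decoys.

The input $I'$ is a random presentation of a random graph in which $u_1$ has $2\widehat D$ interchangeable pendant edges, including $e$. At most $\widehat D$ of them are kept. By symmetry, $e$ is discarded on $I'$ with probability at least $1/2$.

Fix $I$ and the coins, and consider the run that decides $e$. A probe can have a different answer on $I'$ only if it is:

- a degree or list probe at a chosen decoy or label;
- a list probe at $u_1$ that returns a chosen decoy; or
- a pair probe between $u_1$ and a chosen decoy or label.

In each case one particular node, determined by the probe, must have been chosen. There are $k$ decoys and at least $n/2\ge k$ unused labels, so this has probability at most $2\widehat D/k$. The two runs therefore differ with probability at most $2\widehat Dq/k$. ∎

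*Proof of Theorem 4.1.* The three claims give
$$\frac14\le q\Big(\frac{2\widehat D}k+\frac{4(64k)^2}n\Big),$$
and the second term is absent for conservative projections. Take $k=\lceil(n\widehat D)^{1/3}\rceil$ in general, and $k=\lfloor\sqrt n/200\rfloor$ in the conservative case. Both choices satisfy $2\widehat D\le k\le\sqrt n/200$ when $c_0$ is small enough. ∎

## 5 A Matching Projection

All of our upper bounds use one algorithm. Its parameters are $D,\varepsilon,\delta$, an input degree bound $\Delta\ge2$, a number of stages $t$, and a real number $K_0\ge1$. Set
$$\beta=\frac\delta{5t\Delta^3},\qquad\Lambda=\ln\frac1\beta>2,\qquad\lambda=\frac{16\,t\,\Lambda^{3/2}}\varepsilon,\qquad\kappa=2(D+\lambda).$$

Each stage $i$ has one of two types, which determines a sampling rate $p_i$ and a degree bound $K_i$. The first and last stages are always exact.

- An *exact* stage has $p_i=1$ and $K_i=D+\lambda\sqrt{K_{i-1}}$.
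- A *sampled* stage has $p_i=1/\sqrt{K_{i-1}}$ and $K_i=\kappa\sqrt{K_{i-1}}$.

For $\alpha\in(0,1]$, let $R=\lceil\Lambda/\alpha\rceil$. Let $\mathcal Z_\alpha$ be the distribution on $\{0,\dots,2R\}$ with mass proportional to $e^{-\alpha|z-R|}$. Each endpoint has mass at most $\beta$, so $Z\sim\mathcal Z_\alpha$ satisfies $Z\approx_{\alpha,\beta}Z+1$. Also $Z\le4\Lambda/\alpha$.

> **Algorithm 1: Prune.** Initially every node is live. For $i=1,\dots,t$, all live nodes $u$ simultaneously do the following.
>
> 1. Give each position in the list of $u$ an independent uniform rank in $[0,1]$. The positions of rank at most $p_i$ are *sampled*.
> 2. Draw $Z_{u,i}\sim\mathcal Z_{\alpha_i}$, where $\alpha_i=4\Lambda/(\lambda p_i\sqrt{K_{i-1}})$.
> 3. Die if more than $D+Z_{u,i}$ sampled neighbors were live at the start of the stage.
>
> Keep the edges whose endpoints are both live at the end.

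Note that $\alpha_i\le1$ and $0\le Z_{u,i}\le\lambda p_i\sqrt{K_{i-1}}$.

**Lemma 5.1.** *Algorithm 1 has the following properties on $\mathcal G^n_\Delta$.*

1. *(Degree reduction) Given the earlier stages, a node with more than $K_i$ live neighbors at the start of stage $i$ survives that stage with probability at most $\beta$. In an exact stage it never survives.*
2. *(Projection) The algorithm is a conservative $(D,\lfloor K_t\rfloor)$-projection.*
3. *(Stability) Let $G$ be obtained from $G'$ by deleting the edges at $v^*$. Suppose that at most $K_0$ of the $G'$-neighbors of $v^*$ have degree at least $D$ in $G$. Then $\mathcal P(G)_{-v^*}\approx_{\varepsilon,\delta}\mathcal P(G')_{-v^*}$. In particular, the algorithm is stable when $K_0=\Delta$.*

### 5.1 Analyzing the projection: proof of Lemma 5.1

*Items 1 and 2.* In an exact stage the threshold is at most $K_i$. In a sampled stage it is at most $D+\lambda=\kappa/2$, while the count is binomial with mean above $p_iK_i=\kappa$. The survival probability is then at most $e^{-\kappa/8}\le\beta$.

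Nodes of degree at most $D$ never die, and the last stage is exact. This proves item 2.

*Item 3.* Modify the execution on $G'$ so that $v^*$ also dies in stage $i$ whenever it has more than $K_i$ live neighbors. By item 1, this changes the output with probability at most $t\beta$.

Fix all coins of $v^*$. Let the *transcript* record which other nodes die in each stage. It determines the output away from $v^*$, by the same function on both inputs. Its first $i-1$ stages also determine whether $v^*$ is live on $G'$ at the start of stage $i$.

Condition on those stages. The live nodes $u\ne v^*$ now act independently. A node with $d$ live neighbors dies if $X_d:=\mathrm{Bin}(d,p_i)-Z_{u,i}$ exceeds $D$. On $G'$, the value of $d$ is larger by one if $v^*$ is live and adjacent to $u$, and is otherwise unchanged.

At most $\min\{K_{i-1},\Delta\}$ nodes have different death probabilities on the two inputs. For $i\ge2$ this follows from the modification. For $i=1$ it follows from the hypothesis, since a node of degree below $D$ in $G$ survives on both inputs.

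The law of $X_{d+1}$ is a mixture of the laws of $X_d$ and $X_d+1$, with weights $1-p_i$ and $p_i$. Moreover $X_d\approx_{\alpha_i,\beta}X_d+1$. We have
$$1+p_i(e^{\alpha_i}-1)\le e^{2p_i\alpha_i},\qquad1-p_i+p_ie^{-\alpha_i}\ge e^{-p_i\alpha_i}.$$
These inequalities give the usual amplification by sampling [BBG18]:
$$X_d\approx_{\varepsilon_0,\beta}X_{d+1},\qquad\text{where}\quad\varepsilon_0=2p_i\alpha_i=\frac\varepsilon{2t\sqrt{\Lambda K_{i-1}}}.$$

Apply (1) to the affected nodes. The first parameter is at most $\varepsilon/(\sqrt2\,t)+\varepsilon^2/(2t^2\Lambda)\le\varepsilon/t$, and the second is at most $(\Delta+1)\beta$.

Composing the $t$ stages and averaging over the coins of $v^*$ gives parameters $(\varepsilon,t(\Delta+1)\beta)$. Undoing the modification adds at most $et\beta$ to the second parameter, which remains below $\delta$. ∎

### 5.2 Analyzing the radius

**Theorem 5.2.** *For every $t\ge1$ and $\Delta\ge 2$, there is a conservative, $t$-local, $(\varepsilon,\delta)$-stable $(D,\widehat D)$-projection on $\mathcal G^n_\Delta$ with*
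$$\widehat D\le D+\lambda\sqrt D+2\lambda^2\Delta^{2^{-t}},\qquad\text{where}\quad\lambda=\frac{16\,t\ln^{3/2}(5t\Delta^3/\delta)}\varepsilon.$$

*Proof.* Use $t$ exact stages and $K_0=\Delta$. A node's status after stage $i$ depends only on the coins and on the edges with an endpoint at distance less than $i$ from it. So the algorithm is $t$-local.

Let $K_*$ solve $K_*=D+\lambda\sqrt{K_*}$. Then $\sqrt{K_*}\le\sqrt D+\lambda$, so $K_*\le D+\lambda\sqrt D+\lambda^2$. Induction using $\sqrt{x+y}\le\sqrt x+\sqrt y$ gives $K_i\le K_*+\lambda^2\Delta^{2^{-i}}$. Now apply Lemma 5.1. ∎

This completes Theorem 1.1. For item 1, use $\min\{t,\lceil\log_2\log_2\Delta\rceil\}$ stages. For item 2, take $\Delta=n$ and $t=\lceil\log_2(\log n/\log\log n)\rceil$, so that $n^{2^{-t}}\le\log n$.

### 5.3 Analyzing the number of probes

**Theorem 5.3.** *Suppose $D$, $1/\varepsilon$ and $\log(1/\delta)$ are at most $\operatorname{polylog}(n)$. There are $(\varepsilon,\delta)$-stable $(D,\widehat D)$-projections on $n$-node graphs, with $\widehat D=\operatorname{polylog}(n)$, of the following two kinds. Here $\Gamma=2^{O((\log\log n)^2)}$.*

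1. *A conservative projection with average cost at most $\Gamma$ and worst-edge cost at most $n^{1/2}\,\Gamma$.*
2. *A projection with worst-edge cost at most $n^{1/3}\,\Gamma$.*

We may assume that $n$ is large. Take $\Delta=n$, $t=\lceil\log_2\log_2n\rceil+2$ and $K_0\in[n^{2/3},n]$. Make stages $2,\dots,t-1$ sampled. Then $\kappa=\operatorname{polylog}(n)$ and $\kappa^2\le K_1\le n$.

For $1\le i\le t-1$ we have $K_i=\kappa^2(K_1/\kappa^2)^{2^{1-i}}$. This sequence is nonincreasing and $K_{t-1}\le2\kappa^2$. It follows that $K_t\le\kappa^2$, and that $D+Z_{u,i}+1\le\kappa^2$ for all $i\ge2$.

The following procedures evaluate Algorithm 1 on demand, reading ranks and thresholds from the shared string. An edge $e$ is kept exactly when $\mathsf{Live}_t(e)$ answers yes.

> $\mathsf{Live}_i(e)$: For $j=1,\dots,i$, run $\mathsf{Test}_j$ on both endpoints of $e$. Answer no after the first stage in which an endpoint dies. Otherwise answer yes.
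>
> $\mathsf{Test}_1(u)$: Probe the degree of $u$ and compare it with $D+Z_{u,1}$.
>
> $\mathsf{Test}_i(u)$, for $i\ge2$: Visit the sampled positions of $u$ in increasing order of rank. For each, probe the neighbor $w$ and call $\mathsf{Live}_{i-1}(uw)$. Report death as soon as more than $D+Z_{u,i}$ calls have answered yes. Otherwise report survival.

The procedure $\mathsf{Test}_i(u)$ is called only when $u$ survived the earlier stages. So $\mathsf{Live}_{i-1}(uw)$ correctly reports whether $w$ is live.

**Claim 5.4.** *The average cost is at most $2(4\kappa^2)^{t-1}$.*

*Proof.* Let $m$ be the number of edges. Let $a_i$ be the expected cost of $\mathsf{Live}_i(e)$, summed over all edges $e$. Then $a_i\ge a_1=2m$.

Fix $i\ge2$ and the coins of the earlier stages. This fixes the cost $C(f)$ of $\mathsf{Live}_{i-1}(f)$ for every edge $f$. Suppose $u$ is live and has $d\ge1$ live neighbors. Exactly $d$ of the calls $\mathsf{Live}_i(e)$ run $\mathsf{Test}_i(u)$.

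That test visits an edge $f$ at $u$ only if at most $D+Z_{u,i}$ edges to live neighbors precede it in rank. This has probability at most $\kappa^2/d$. The $d$ calls therefore have total expected cost at most $\kappa^2\sum_{f\ni u}(1+C(f))$.

Summing over $u$ and averaging gives $a_i\le a_{i-1}+2\kappa^2(m+a_{i-1})\le4\kappa^2a_{i-1}$. ∎

**Claim 5.5.** *The worst-edge cost is at most $13t(7\kappa)^tK_1$.*

*Proof.* Call the coins *good* if the following holds for every $j<i\le t$ and every node $u$ that survives stage $j$. At most $K_j$ neighbors of $u$ were live at the start of stage $j$, and $u$ samples at most $2p_iK_j$ of those neighbors in stage $i$.

Lemma 5.1 controls the first requirement. Given the first, the second is trivial for $i=t$. For $i<t$ it fails with probability at most $e^{-\kappa/3}\le\beta$, because $p_iK_j\ge p_iK_i=\kappa$. So the coins are good except with probability at most $nt^2\beta$.

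Fix good coins. Let $c_i$ be the largest cost of $\mathsf{Test}_i(u)$ over nodes that are live at the start of stage $i$, and let $W_i=\sum_{j\le i}K_jc_j$. Then $c_1=1$ and $W_1=K_1$.

Within $\mathsf{Test}_i(u)$, a visited neighbor leads to the two stage-$j$ tests of its edge only if it was live at the start of stage $j$. Hence
$$c_i\le2p_iK_1+\sum_{j<i}2p_iK_j\cdot2c_j\le6p_iW_{i-1}.$$
For sampled stages this gives $W_i\le(1+6\kappa)W_{i-1}$. A query thus costs at most $2\sum_ic_i\le12tW_{t-1}\le12t(7\kappa)^tK_1$.

By remembering answers within a query, the algorithm never needs more than $n^2$ probes. Bad coins therefore contribute at most $n^3t^2\beta\le t$ to the expectation. ∎

Taking $K_0=n$ gives $K_1=D+\lambda\sqrt n$. Lemma 5.1 and the two claims then prove item 1 of Theorem 5.3.

**Mini-batches without preprocessing.** Suppose we can sample each of the $m$ input edges independently with probability $p$. Filtering that sample through $\mathsf{Live}_t$ gives a rate-$p$ sample of $\mathcal P(G)$, using at most $pm\Gamma$ expected probes on every input. Reusing the secret string makes all batches come from the same projected graph. Such samples are the only access to the projection that the oracle of [ASSSU26, Theorem 5.3] needs.

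### 5.4 Saving probes by abstaining: proof of Theorem 5.3, item 2

We put a sampled safety test, in the style of [DL09, JSW24], in front of the algorithm. Define $\beta,\Lambda,\lambda$ as in Section 5.3, using the parameters $(\varepsilon/2,\delta/2)$. Let $\tau=\lfloor\lambda\rfloor+1$ and $K_0=n^{2/3}$.

Using the shared string, sample each node with probability $2\tau/K_0$ and probe its degree. Let $h$ be the largest $j\ge0$ such that at least $j$ sampled nodes have degree at least $D+j$. Draw $Z\sim\mathcal Z_{\varepsilon/2}$, and note that $Z\le8\Lambda/\varepsilon<\tau$.

If $h>Z$, discard every edge. Otherwise run the algorithm of Section 5.3 with degree parameter $D+\tau$ and stability parameters $(\varepsilon/2,\delta/2)$.

*Projection.* On $\mathcal G^n_D$ we have $h=0$, so the test passes and every edge is kept. On every input, the output degree is $\operatorname{polylog}(n)$.

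*Stability.* Let $G$ be obtained from $G'$ by deleting the edges at $v^*$.

First suppose that more than $K_0$ nodes have degree at least $D+\tau$ in $G$, and hence in $G'$. Except with probability $e^{-\tau/4}\le\beta$, at least $\tau$ of them are sampled. Then $h\ge\tau>Z$, and both outputs have no edges.

Otherwise item 3 of Lemma 5.1 applies to the pruning step. For every sample we have $h(G)\le h(G')\le h(G)+1$, because each node other than $v^*$ loses at most one edge. So the outcome of the test is $(\varepsilon/2,\beta)$-indistinguishable. Composition gives $(\varepsilon,\delta)$-stability.

*Cost.* The test makes $2\tau n^{1/3}$ probes in expectation. Claim 5.5 applies with $K_1=D+\tau+\lambda n^{1/3}$. The total is at most $n^{1/3}\Gamma$. ∎
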